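# The Rate of Convergence to the Heavy-Traffic Limit in a Two-Layered Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of multi-server nodes whose busy servers share one CPU. Arrivals are Poisson, the load is $1-\theta/n$, and each node has order $n$ servers. We allow any number of bottlenecks and any positive service times with a finite moment of order greater than four. For a network started empty, we couple the diffusion-scaled queue lengths with their limit so that the uniform distance on a bounded time interval is $O(\sqrt{\log n/n})$ in probability. If there are at least two nodes, no coupling achieves a smaller order. Steady-state means are approximated much better. With $\theta>0$, one bottleneck, and service times having all moments, the explicit heavy-traffic formula for the mean response time, a quantity of order $n$, has error $O(\log^2 n)$.

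## I. Introduction

An application server passes each request through several thread-pools, and all active threads compete for the same processor. Vlasiou, Zhang, Zwart and van der Mei [1] model this by an open network of multi-server nodes whose busy servers share a CPU equally. For exponential service times and one bottleneck, their main theorem, stated without proof, says that the queue lengths converge in heavy traffic to a piecewise linear function of a reflected Brownian motion. They also propose a formula for the mean response time under general service times and test it by simulation. To dimension a thread-pool with these results, one needs to know the size of the error.

Aveklouris et al. [2] prove a diffusion limit for a related model with two nodes, one bottleneck, general primitives, and one job in service per node. With a single node, the model of [1] is the limited processor sharing (LPS) queue. Avi-Itzhak and Halfin [3] proposed an approximation for its mean response time. Zhang, Dai and Zwart [4] proved its diffusion limit for general arrivals and atomless service times with more than four moments. Zhang and Zwart [5] showed that the approximation of [3] is asymptotically exact, and Gupta and Zhang [6] consider state-dependent speeds. The limit theorems in [2], [4] use Bramson's compactness method [7] and give no rate.

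Rates are available for other systems, through strong approximations of conventional networks [8], [9] and through Stein's method and related generator comparisons [10]–[12]. We know of no rate for the layered network, or for the LPS queue with general service times.

This paper assumes Poisson arrivals with load $1-\theta/n$ and proves three results.

1. For an empty initial state and service times with a moment of order $p>4$, state-space collapse holds with error $O(\sqrt{n\log n})$, uniformly over pool sizes of order at most $n$ (Theorem 1). The service times may be lattice.
2. Under the same assumptions, with pool sizes scaled as in (14), the diffusion limit holds at rate $\sqrt{\log n/n}$ for any number of bottlenecks. This rate is optimal for every network with at least two nodes (Theorem 2).
3. For $\theta>0$, one bottleneck, and service times with all moments, the response-time formula of [1], which includes that of [3], has absolute error $O(\log^2n)$ (Theorem 3).

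The main idea is one-sided. We first show that no node ever starts services much faster than the bottleneck allows. A full node must then be starting services at almost exactly this maximal rate, and a deterministic argument transfers this information to the rest of the network.

Several tools are borrowed. Measuring time by attained service is standard for processor sharing, as is the resulting branching process [4], [13]. Martingales indexed by service starts, and their combination with the renewal function, come from the theory of infinite- and many-server queues [14], [15]. Our reflection problem is a variant of Ramanan's extended Skorokhod problem [16], [17]. The steady-state proof is in the spirit of the drift method [18].

Section II describes the model, and Section III contains the deterministic analysis. Section IV proves the process results and Section V the steady-state bound. Section VI concludes.

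## II. Model description

Vectors are columns, $xy$ is the componentwise product, $e$ is the vector of ones, and $e_i$ is the $i$th unit vector.

There are $J$ nodes. In the $n$th system, node $i$ has $K_i^n\ge1$ servers and a first-come-first-served buffer. The busy servers share a CPU of speed one equally. External arrivals are independent Poisson processes with rates

$$\lambda^n=(1-\theta/n)\lambda, \tag{1}$$

where $\theta\in\mathbb R$. This is the scaling suggested in [1]. Routing follows a substochastic matrix $P$ of spectral radius less than one, and we assume $\gamma=(I-P^T)^{-1}\lambda>0$.

Service requirements at node $i$ have law $G_i$ on $(0,\infty)$, with a finite moment of order $p>4$. Write $\bar G_i$ for the tail, $\beta_i=1/\mu_i$ for the mean, $G_i^e(dx)=\mu_i\bar G_i(x)dx$ for the equilibrium law, and $\beta_i^e$ for the mean of $G_i^e$. Put $\rho=\beta\gamma$ and assume $\sum_i\rho_i=1$, so that the load is $\varrho_n=1-\theta/n$. Define

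$$\tau=(I-P)^{-1}\beta,\qquad m=\sum_i\rho_i\big((P\tau)_i+\beta_i^e\big),\qquad \kappa_n=\min_i\frac{K_i^n}{\rho_i}.$$

Then $\tau^T\lambda=1$, and $m=\mathbb ES^2/(2\mathbb ES)$, where $S$ is the total requirement of a job.

Let $\sigma_{ik}$ be the requirement of the $k$th service started at node $i$. Let $\varphi_{ik}\in\{0,e_1,\dots,e_J\}$ be the destination after the $k$th completion there. These are independent i.i.d. sequences, independent of the arrivals. Equivalently, each job may draw its route and requirements on arrival, since the discipline never inspects them in advance. Simultaneous events are processed in a fixed order. Set

$$S_i(k)=\sum_{l\le k}(\sigma_{il}-\beta_i),\qquad \Phi_i(k)=\sum_{l\le k}(\varphi_{il}-P^Te_i).$$

Except in Section V, the network starts empty. We omit the index $n$ on the following processes:

- $E_i,A_i,B_i,D_i$ count external arrivals, all arrivals, service starts and completions at node $i$.
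- $Q_i$ and $Z_i$ are the numbers waiting and in service, and $X=Q+Z$.
- $R_i$ is the total residual requirement of the services in progress, and $T_i$ is the CPU time used by node $i$.
- $Z^o=\sum_iZ_i$, $T^o=\sum_iT_i$, and $Y(t)=t-T^o(t)$ is the idle time.

We have $Q=A-B$, $Z=B-D$, and

$$B_i=A_i\wedge(D_i+K_i^n),\qquad A=E+P^TD+\sum_i\Phi_i(D_i). \tag{2}$$

Write $S(B)=(S_i(B_i))_i$ and

$$\xi(t)=E(t)-\lambda t+\sum_i\Phi_i(D_i(t))+(I-P^T)\big(\mu S(B(t))\big). \tag{3}$$

Since $\beta B+S(B)=T+R$,

$$Q+P^TZ+(I-P^T)(\mu R)=\xi+(I-P^T)(\gamma t-\mu T). \tag{4}$$

Multiplying by $\tau^T$ gives

$$V:=\tau^TQ+\sum_i\big((P\tau)_iZ_i+R_i\big)=\tau^T\xi+Y. \tag{5}$$

Thus $V$ is the workload with all services not yet started replaced by their means. It is the one-dimensional reflection of $\tau^T\xi$.

Throughout, $n$ is large and

$$\varepsilon=\sqrt{n\log n},\qquad \delta=\varepsilon/n.$$

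Constants $C,c$, and those in $O(\cdot)$, do not depend on $n$.

## III. Fluid analysis and invariant points

At an invariant point, node $i$ has $\rho_i\ell$ busy servers, where

$$\ell=(V/m)\wedge\kappa_n,$$

and the excess workload $(V-m\kappa_n)^+$ waits in the buffers. We first bound the distance of a perturbed fluid model from these points. We then describe how the excess is divided among the buffers.

### A. Distance to the invariant points

In this subsection, time $s$ runs so that each busy server works at speed one. Write $\nabla_hf(s)=f(s)-f(s-h)$ and $G*f(s)=\int f(s-x)G(dx)$.

Consider bounded measurable functions $A,B,Z,R$ on $(-\infty,s_*]$ that vanish for $s<0$. Suppose that $Q=A-B\ge0$, and that $Z_i=K_i^n$ whenever $Q_i>0$. Define $V$ by the first equality in (5). Assume that, uniformly in $s\le s_*$ and $h\ge0$:

- **(F1)** $\nabla_hA_i(s)=\lambda_i\int_{s-h}^sZ^o(r)dr+\sum_jp_{ji}\,G_j*\nabla_hB_j(s)+O(\varepsilon(1+h))$.
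- **(F2)** $Z_i=\int\nabla_xB_i\,G_i(dx)+O(\varepsilon)$ and $R_i=\int_0^\infty\nabla_xB_i\,\bar G_i(x)dx+O(\varepsilon)$.
- **(F3)** $\nabla_hV=O(\varepsilon(1+h))$.
- **(F4)** $\nabla_hB_i\le\gamma_i\kappa_nh+C\varepsilon(1+h)$.

**Proposition 1.** *Under these assumptions, with constants independent of $s_*$ and $K^n$,*

$$\nabla_hB_i=\gamma_i\ell h+O(\varepsilon(1+h^2)), \tag{6}$$

$$Z_i=\rho_i\ell+O(\varepsilon),\quad R_i=\rho_i\beta_i^e\ell+O(\varepsilon),\quad \tau^TQ=(V-m\kappa_n)^++O(\varepsilon). \tag{7}$$

*Proof.* Let $\nu_i(dx)=(P\tau)_iG_i(dx)+\bar G_i(x)dx$. These measures have finite second moments, and $\sum_i\gamma_i\int x\,\nu_i(dx)=m$. Define the deficits

$$d_i(s,h)=\kappa_nh-\nabla_hB_i(s)/\gamma_i,\qquad F=m\kappa_n-V+\tau^TQ.$$

By (F2),

$$F(s)=\sum_i\gamma_i\int d_i(s,x)\,\nu_i(dx)+O(\varepsilon). \tag{8}$$

Fix $h_0\in(0,1]$ with $\bar G_i(h_0)>0$ for all $i$.

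*Step 1: short windows.* Let $0\le h\le h_0$. Deficits add over adjacent windows, so (F4) gives

$$d_i(s,x)\ge d_i(s,h)1\{x>h_0\}-C\varepsilon(1+x).$$

Insert this in (8) and in the first part of (F2). Since $K_i^n\ge\rho_i\kappa_n$, we obtain

$$F\ge-C\varepsilon,\qquad d_i(s,h)\le C(F(s)^++\varepsilon),\qquad d_i(s,h)\le C\varepsilon\ \text{ if }Q_i(s)>0. \tag{9}$$

Introduce the kernel

$$M_{ij}(dx)=\big(\lambda_i\rho_jG_j^e(dx)+\gamma_jp_{ji}G_j(dx)\big)/\gamma_i.$$

Its total masses form a stochastic matrix $\bar M$. This matrix is irreducible: following routes backwards leads from any node to one with $\lambda_i>0$, whose row is positive.

We will use the identity $\int_0^h\nabla_xB(s-u)du=\int_0^x\nabla_hB(s-u)du$. With (F2), it gives $\int_{s-h}^sZ_j=\beta_jG_j^e*\nabla_hB_j(s)+O(\varepsilon)$. Hence (F1) yields

$$\nabla_hQ_i(s)/\gamma_i=d_i(s,h)-\sum_j\int d_j(s-x,h)M_{ij}(dx)+O(\varepsilon). \tag{10}$$

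If $Q_i(s)>0$, the right side is at most $C\varepsilon$, by (9) and (F4). If $Q_i(s)=0$, the left side is nonpositive. In both cases,

$$\nabla_hQ_i(s)\le C\varepsilon,\qquad d_i(s,h)\le\sum_j\int d_j(s-x,h)M_{ij}(dx)+C\varepsilon. \tag{11}$$

*Step 2: a long queue excludes a large deficit.* Let

$$g=(\tau^TQ)\wedge F=F-(m\kappa_n-V)^+=\tau^TQ-(V-m\kappa_n)^+.$$

By (9), $g\ge-C\varepsilon$. For an upper bound, choose $s$ with $g(s)\ge\sup g-\varepsilon$. Then (F3) gives

$$F(r)\le F(s)+C\varepsilon(1+s-r),\qquad r\le s. \tag{12}$$

Let $L$ be a large constant. By (11), either $\tau^TQ(s)\le C_L\varepsilon$, which is the bound we want, or some $Q_i$ is positive throughout $[s-L,s]$. Assume the latter.

Run the Markov renewal process with kernel $M$ from $j$ until it first reaches $i$, and let $\Theta_j$ be the elapsed time, with $\Theta_i=0$. Both $\Theta_j$ and the number of steps have finite mean. Iterating (11) gives

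$$d_j(r,h)\le\mathbb E\,d_i(r-\Theta_j,h)+C\varepsilon.$$

For $r\in[s-L/2,s]$ and $h\le h_0$, (9) and (12) now imply

$$d_j(r,h)\le C_L\varepsilon+C\,\mathbb P(\Theta_j>L/2)F(s)^+.$$

In (8), split the window of length $x$ into at most $1+x/h_0$ short windows. Use the last bound if $x\le L/2$, and use (9) and (12) otherwise. The result is

$$F(s)\le C_L\varepsilon+CF(s)^+\sum_j\Big(\mathbb P(\Theta_j>L/2)+\int_{x>L/2}(1+x)\nu_j(dx)\Big).$$

For large $L$, the coefficient of $F(s)^+$ is at most $1/2$. Thus $g(s)\le F(s)\le C\varepsilon$. This proves $g=O(\varepsilon)$, which is the last claim in (7).

*Step 3: a linear equation.* We claim that $\nabla_hQ(s)=O(\varepsilon)$ for all $s$ and $h\le h_0$. If $V(s)\le m\kappa_n$, then $Q=O(\varepsilon)$ on $[s-h,s]$, by Step 2 and (F3). Otherwise, the same facts give $F(r)\le C\varepsilon(1+s-r)$ for $r\le s$. Then $|d_j(r,h)|\le C\varepsilon(1+s-r)$ by (9) and (F4), and (10) proves the claim.

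We may therefore replace $A_i$ by $B_i$ in (F1), for every $h$. Iterating this equation, and using $\sum_kP^k<\infty$, gives

$$\nabla_hB_i(s)=\gamma_i\int_0^h\Lambda_i*Z^o(s-x)\,dx+O(\varepsilon(1+h)).$$

Here $\gamma_i\Lambda_i$ is the sum of $\lambda_{i_0}p_{i_0i_1}\cdots p_{i_{k-1}i_k}G_{i_0}*\cdots*G_{i_{k-1}}$ over all routes with $k\ge0$ and $i_k=i$. Thus $\Lambda_i$ is a probability law with finite mean. Put $z=Z^o-\ell$. By (F3),

$$\nabla_hB_i(s)=\gamma_i\ell(s)h+\gamma_i\int_0^h\Lambda_i*z(s-x)\,dx+O(\varepsilon(1+h^2)). \tag{13}$$

Integrate (13) against $G_i(dh)$ and sum over $i$. This gives $z=f*z+O(\varepsilon)$, where $f=\sum_i\rho_i\Lambda_i*G_i^e$ is an absolutely continuous probability law. Integrating against $\nu_i(dh)$ instead, and using $V-\tau^TQ-m\ell=-g$, gives $\tilde f*z=O(\varepsilon)$ for a fixed probability law $\tilde f$. Hence, for every $k\ge1$,

$$\sup|z|\le\|f^{*k}-f^{*k}*\tilde f\|_1\sup|z|+Ck\varepsilon.$$

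The norm tends to zero as $k\to\infty$. Indeed, $f*f$ dominates a positive multiple of a uniform law, so $f^{*2k}$ is a mixture of convolutions with a binomial number of uniform factors. Convolution powers of a uniform law have unimodal densities whose maxima tend to zero. They are therefore asymptotically invariant in $L^1$ under each fixed shift, and dominated convergence applies.

Thus $z=O(\varepsilon)$. Now (13) gives (6), and (F2) gives the rest of (7). ∎

### B. Motion along the invariant points

Fix a nonempty set $\mathcal B$ of bottlenecks and a horizon $t_0>0$. Let $\|\cdot\|$ be the uniform norm on $[0,t_0]$.

**Definition 1.** For a càdlàg input $\psi$, a pair $(q,x)$ solves the *sharing problem* if:

1. $x$ is continuous, $x(0)=0$, and $\rho^Tx=0$;
2. $q=\psi+(I-P^T)(\gamma x)\ge0$, and $q_i=0$ for $i\notin\mathcal B$;
3. for $i,j\in\mathcal B$, the function $x_i-x_j$ is nonincreasing on every interval on which $\inf q_i>0$.

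Here $x_i$ measures the shortfall of node $i$ in CPU time, relative to its load. Condition 3 says that a bottleneck with a queue never falls behind another bottleneck. Every solution satisfies $\tau^Tq=\tau^T\psi$.

**Proposition 2.** *Any two solutions satisfy $\|q-q'\|+\|x-x'\|\le C\|\psi-\psi'\|$. The set $\mathcal D$ of inputs admitting a solution is closed under uniform convergence.*

*Proof.* Take $\alpha>\max_i\|\psi_i-\psi_i'\|/\gamma_i$. The matrix $\tilde P_{ij}=\gamma_jp_{ji}/\gamma_i$ is substochastic with spectral radius less than one. Put

$$d=x-x',\qquad a=(I-\tilde P)d,\qquad v=3\alpha(I-\tilde P)^{-1}e.$$

Then $|(q_i-q_i')/\gamma_i-a_i|\le\alpha$. Consider the continuous function

$$\phi=\max_{i,j}\big[(d_i-v_i)-(d_j+v_j)\big].$$

Since $\rho^Td=0$, there is a constant $C$ such that $\phi(t)>C\alpha$ implies $\max(d-v)\ge0\ge\min(d+v)$ at time $t$.

At such a time, every maximizing pair $(i,j)$ has $a_i\ge3\alpha$ and $a_j\le-3\alpha$, because $\tilde P$ is substochastic. Hence $q_i\ge\gamma_i\alpha$ and $q_j'\ge\gamma_j\alpha$ near $t$, and both nodes lie in $\mathcal B$. By condition 3,

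$$d_i-d_j=(x_i-x_j)+(x_j'-x_i')$$

is nonincreasing near $t$. So $\phi$ is locally nonincreasing wherever it exceeds $C\alpha$. As $\phi(0)\le0$, we get $\phi\le C\alpha$, and the estimate follows.

For a uniformly convergent sequence of inputs in $\mathcal D$, the solutions form a Cauchy sequence. Conditions 1–3 pass to the limit. ∎

We write $q=\Gamma(\psi)$ for $\psi\in\mathcal D$.

## IV. State-space collapse in heavy traffic

Our first result needs no assumption on the bottlenecks.

**Theorem 1 (State-space collapse).** *Let $1\le K_i^n\le C_0n$ and $n^2\le t_n\le n^4$. With probability at least $1-Ct_n\delta^p$, the network started empty satisfies (7) at all times $t\le t_n$. The constants depend on the pool sizes only through $C_0$.*

For $t_n=O(n^2)$, the exceptional probability tends to zero because $p>4$.

For the diffusion limit, fix $K_i>0$. Let $\kappa=\min_iK_i/\rho_i$, let $\mathcal B$ be the set of minimizers, and put $w^*=m\kappa$. Assume that

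$$K_i^n=nK_i+O(1),\qquad K_i^n/\rho_i-\kappa_n=\kappa\zeta_i+O(\delta)\ \text{ for }i\in\mathcal B, \tag{14}$$

with constants $\zeta_i$, and set $\zeta_i=0$ outside $\mathcal B$. The second condition holds with $\zeta=0$ if there is one bottleneck, or if $K^n=nK$ as in [1].

Let $\xi^*$ be a Brownian motion started at zero, with drift and covariance

$$b=(\rho^T\zeta-\theta)\lambda-(I-P^T)(\gamma\zeta),$$

$$\Sigma=\operatorname{diag}(\lambda)+\sum_i\gamma_i\operatorname{Cov}(\varphi_{i1})+(I-P^T)\operatorname{diag}(\gamma_i\mu_i^2\operatorname{Var}\sigma_{i1})(I-P).$$

Let $W^*=\tau^T\xi^*+Y^*$ be the reflection of $\tau^T\xi^*$ at zero. It has drift $-\theta$ and variance $\tau^T\Sigma\tau=2m$. With $\pi=P^T\rho+(I-P^T)(\gamma\beta^e)$, define

$$\ell^*=(W^*/m)\wedge\kappa,\qquad\psi^*=\xi^*+\lambda Y^*-\pi\ell^*,\qquad X^*=\rho\ell^*+\Gamma(\psi^*).$$

Since $\tau^T\pi=m$, we have $\tau^T\psi^*=(W^*-w^*)^+$. In particular, if $\mathcal B=\{1\}$, then

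$$X^*=\rho\,\frac{W^*\wedge w^*}{m}+e_1\frac{(W^*-w^*)^+}{\tau_1},$$

which for exponential service times is the limit in [1].

**Theorem 2 (Rate of convergence).** *Assume (14), start the network empty, and put $\hat X^n(t)=X(n^2t)/n$. Then $\psi^*\in\mathcal D$ almost surely, and the following hold.*

*(a) For every large $n$ there is a coupling such that, for all $y>0$,*

$$\mathbb P\Big(\|\hat X^n-X^*\|>y\sqrt{\tfrac{\log n}n}\Big)\le Ce^{-cy^2}+Cn^{2-p/2}(\log n)^{p/2}.$$

*(b) If $J\ge2$, then for each $\alpha>0$ there is $c>0$ such that, for all large $n$ and every coupling,*

$$\mathbb P\Big(\|\hat X^n-X^*\|\ge c\sqrt{\tfrac{\log n}n}\Big)\ge1-\alpha.$$

In particular, $\hat X^n\Rightarrow X^*$. If $p>5$ and $J\ge2$, integrating these bounds gives

$$\inf_{\text{couplings}}\mathbb E\big[1\wedge\|\hat X^n-X^*\|\big]\asymp\sqrt{\log n/n}.$$

### A. Proof of Theorem 1

We verify (F1)–(F4), and may assume $t_n\delta^p\le1$. An estimate holds *with overwhelming probability* if, for any prescribed $r$, its constants can be chosen so that it fails with probability $O(n^{-r})$. Polynomially many such estimates can be imposed together.

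**Lemma 1.** *There are $N=O(t_n)$ and an event $\mathcal A$ of probability at least $1-Ct_n\delta^p$ on which the following hold. Fewer than $N$ services start at each node by time $2t_n$, and each has requirement at most $1/\delta$. Over every interval of length $u$ in $[0,2t_n]$, the processes $E-\lambda t$, $S_i(B_i)$, $\Phi_i(D_i)$, $Y$ and $V$ change by $O(\varepsilon(1+u/n))$.*

*Proof.* Take $N=\lceil C_1t_n\rceil$. Outside an event of probability $CN\delta^p$, we have $\sigma_{ik}\le1/\delta$ for all $k\le N$. Truncation at $1/\delta$ changes the mean by $O(\delta)$. Bernstein's inequality therefore shows that, with overwhelming probability, $S_i$, $\Phi_i$ and the centered sums of $\sigma_{ik}\wedge1$ change by $O(\varepsilon)$ over any block of at most $n$ indices up to $N$. The same holds for $E-\lambda t$ over intervals of length at most $n$.

Among the services started at node $i$ in an interval of length $u$, all but $K_i^n$ finish in that interval. Their values of $\sigma_{ik}\wedge1$ thus sum to at most $u+C_0n$. So at most $C(u+n)$ of them have index at most $N$, where $C$ does not depend on $C_1$ for large $n$. Choosing $C_1$ large ensures $B_i(2t_n)<N$.

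The increments of $D_i$ are then also $O(u+n)$, and the bounds on $S_i(B_i)$ and $\Phi_i(D_i)$ follow. Those on $Y$ and $V$ follow from (5) and the reflection formula. ∎

Define the virtual clock and its inverse by

$$s(t)=\int_0^t\frac{1\{Z^o(u)>0\}}{Z^o(u)}du,\qquad t(s)=\sup\{t:s(t)\le s\}.$$

For the rest of this subsection, processes are evaluated at $t(s)$ and vanish for $s<0$. We call $\delta\mathbb Z$ the *grid* and the intervals $[j\delta,(j+1)\delta)$ the *cells*. Let $s_*=\delta\lceil s(t_n)/\delta\rceil\le t_n+\delta$.

On $\mathcal A$ we have $t(s_*)\le2t_n$. Otherwise the CPU would be busy for only $O(n\delta)$ time during $[t_n,2t_n]$, contradicting the bound on $Y$. Likewise, a virtual window of length $h$ contains $O(nh)$ busy time, and hence lasts $O(n(1+h))$ in real time. Lemma 1 now gives (F3) and

$$\nabla_hA_i=\lambda_i\nabla_hT^o+\sum_jp_{ji}\nabla_hD_j+O(\varepsilon(1+h)), \tag{15}$$

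where $\nabla_hT_j(s)=\int_{s-h}^sZ_j(r)dr$.

To control the completions, put

$$H=\varepsilon+\max_i\sup_{s\le s_*}\nabla_\delta B_i(s),\qquad\eta=\sqrt{\varepsilon H}\ge\varepsilon.$$

We obtain estimates in terms of the random quantity $\eta$ and then use them to bound $H$.

Fix a node, omit its index, and let $a_k$ be the virtual time of its $k$th service start. This time is determined by $\sigma_1,\dots,\sigma_{k-1}$ and the other primitive sequences. For fixed $s$ and bounded $f$,

$$\mathcal M_f(s)=\sum_{k\le N}1\{a_k\le s\}\Big(f(s-a_k,\sigma_k)-\int f(s-a_k,y)G(dy)\Big)$$

is therefore a sum of martingale differences. Call $f$ *admissible* if $|f|\le C/\delta$ and

$$\sum_{\text{cells }\mathcal I\subset[0,2t_n]}\ \sup_{x\in\mathcal I}\operatorname{Var}f(x,\sigma)\le C/\delta.$$

For such $f$, the predictable quadratic variation is at most $CH/\delta$ on $\mathcal A\cap\{s\le s_*\}$.

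Freedman's inequality [19] states that a martingale $\mathcal M$ started at zero, with increments bounded by $b_0$, satisfies

$$\mathbb P\big(|\mathcal M|\ge x,\ \langle\mathcal M\rangle\le v\big)\le2\exp\Big(-\frac{x^2}{2(v+b_0x)}\Big).$$

Apply it for dyadic values of $v$, and note that $(\log n)/\delta=\varepsilon$. For admissible $f$ and every $r$,

$$\mathbb P\big(\mathcal A,\ s\le s_*,\ |\mathcal M_f(s)|>C_r\eta\big)\le n^{-r}. \tag{16}$$

The functions $1\{\sigma\le x\}$ and $(\sigma\wedge\delta^{-1}-x)^+$ are admissible, since their variances are bounded by fixed integrable nonincreasing functions of $x$. Removing the truncation from the compensator costs at most $CN\delta^{p-1}=O(\varepsilon)$. So on $\mathcal A$, with overwhelming probability, all grid points $s\le s_*$ satisfy

$$D=G*B+O(\eta),\qquad R=\int_0^\infty\nabla_xB\,\bar G(x)dx+O(\eta). \tag{17}$$

We need one more admissible function. Let $U=\sum_{k\ge0}G^{*k}$ denote both the renewal measure and its distribution function. The next lemma is the reason that no regularity of $G$ is required.

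**Lemma 2.** *Let $\chi=\nabla_hU$. The function $\chi(x-\sigma)$ is admissible, uniformly in $h\in[0,1]$.*

*Proof.* We have $0\le\chi\le U(1)$ and $G*\chi=\chi-1_{[0,h)}$. Hence $v(x)=\operatorname{Var}\chi(x-\sigma)$ satisfies

$$v\le G*\chi^2-\chi^2+2\chi1_{[0,h)},\qquad\text{so}\qquad\int_0^\infty v\le2U(1).$$

In cell $j$, take any point $x_j$, and a point $x_j'$ at which $v$ is at most its average over the cell. Let $\mathcal I_j=(x_j\wedge x_j',\,x_j\vee x_j']$. Then

$$v(x_j)\le3v(x_j')+3\operatorname{Var}U(\mathcal I_j-\sigma)+3\operatorname{Var}U(\mathcal I_j-h-\sigma).$$

The first terms sum to $O(1/\delta)$. Since $\log t_n=O(1/\delta)$, it suffices to prove that disjoint intervals $\mathcal I_j\subset[k-1,k+2]$ satisfy

$$\sum_j\operatorname{Var}U(\mathcal I_j-\sigma)\le C/(1+k). \tag{18}$$

Let $N_j$ count the partial sums $\sigma_1+\dots+\sigma_l$, $l\ge1$, that lie in $\mathcal I_j$. Then $U(\mathcal I_j-\sigma_1)=\mathbb E[N_j\mid\sigma_1]$. The total $\sum_jN_j$ is at most the number of renewals in an interval of length three, so its moments are bounded uniformly in $k$. This settles bounded $k$.

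For large $k$, put $l_0=\lceil k/(2\beta)\rceil$. Split $N_j=N_j'+N_j''$ according to whether $l<l_0$ or $l\ge l_0$.

All $N_j'$ vanish unless $\sigma_1+\dots+\sigma_{l_0}\ge k-1$. By the fourth moment, this event has probability $O(k^{-2})$. Cauchy–Schwarz gives $\sum_j\mathbb E(N_j')^2\le C/k$.

For $N_j''$ we use Hájek's projection argument. This variable is symmetric in $\sigma_1,\dots,\sigma_{l_0}$. Its centered conditional expectations given each of these variables are orthogonal and have equal variances. Bessel's inequality gives

$$\operatorname{Var}\mathbb E[N_j''\mid\sigma_1]\le\mathbb EN_j^2/l_0.$$

Summing over $j$ proves (18). ∎

**Lemma 3.** *On $\mathcal A$, with overwhelming probability, $H=O(\varepsilon)$ and (F4) holds.*

*Proof.* Write $\omega(f,h)=\sup_{s\le s_*}\nabla_hf(s)$. We first show that a node does not amplify bursts:

$$\omega(B,h)\le\omega(A,h+2\delta)+C\eta(1+h),\qquad h\ge0. \tag{19}$$

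Let $w_h=\nabla_h\big(U*(D-G*B)\big)$. At a fixed time, this is a sum of at most $1+h$ martingales covered by Lemma 2, and it is bounded by $CN(1+h)$. Put

$$u_h=\big(|w_h|-C_r\eta(1+h)\big)^+.$$

By (16) and Fubini's theorem, the expectation of $U*u_h(s)$ on $\mathcal A\cap\{s\le s_*\}$ is at most $n^{C-r}$ for $s,h\le2t_n$, with $C$ independent of $r$. By Markov's inequality, with overwhelming probability $U*u_h(s)\le1$ for all grid values $s\le s_*$ and $h\le2t_n$.

By (2), $\nabla_hB\le\max(\nabla_hA,\nabla_hD)$. Also $\nabla_hD=G*\nabla_hB+w_h-G*w_h$. It follows that

$$f_h=\big(\nabla_hB-w_h-\omega(A,h)-C_r\eta(1+h)\big)^+$$

satisfies $f_h\le u_h+G*f_h$. As $f_h$ is bounded and vanishes at negative times, iteration gives $f_h\le U*u_h$. Since also $u_h\le U*u_h$, all grid windows satisfy

$$\nabla_hB\le\omega(A,h)+2C_r\eta(1+h)+2.$$

Any window can be cut off at $-\delta$ and then enlarged to a grid window at most $2\delta$ longer. This proves (19).

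Next, (17) and monotonicity give

$$\omega(D_j,h)\le\omega(B_j,h+2\delta)+C\eta,\qquad Z_j\le\int\nabla_{x+\delta}B_j\,G_j(dx)+C\eta.$$

Integrating the second inequality over a window yields

$$\omega(T_j,h)\le(\beta_j+\delta)\,\omega(B_j,h)+C\eta h.$$

For one node $j_0$ attaining $\kappa_n$, we use instead the capacity bound $\omega(T_{j_0},h)\le\rho_{j_0}\kappa_nh$.

Define the finite quantities

$$\Omega_i=\sup_{h\ge0}\frac{\big(\omega(B_i,h)/\gamma_i-\kappa_nh\big)^+}{1+h}.$$

Combine the preceding bounds with (15) and (19), and use $\kappa_n\delta=O(\varepsilon)$. We obtain

$$\Omega\le(1+C\delta)M'\Omega+C\eta e,\qquad M'_{ij}=\frac{\lambda_i\rho_j1\{j\ne j_0\}+\gamma_jp_{ji}}{\gamma_i}.$$

The matrix $M'$ is dominated by the irreducible stochastic matrix $\bar M$ and differs from it. Its spectral radius is therefore less than one, and $\Omega=O(\eta)$.

Taking $h=\delta$ gives $H\le C\eta=C\sqrt{\varepsilon H}$. Hence $H$, $\eta$ and $\Omega$ are all $O(\varepsilon)$. ∎

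Over one cell, $B$, $D$ and the two compensators in (17) now change by $O(\varepsilon)$. So does $R=\beta B+S(B)-T$. Thus (17) holds at all $s\le s_*$ with error $O(\varepsilon)$. This gives (F2) and, with (15), also (F1). Proposition 1 applies.

Every real time $t\le t_n$ at which the network is nonempty equals $t(s)$ for some $s\le s_*$. At the other times, (7) is trivial. This proves Theorem 1. ∎

### B. Proof of the upper bound

We return to real time and work on the event of Theorem 1 with $t_n=n^2(t_0\vee1)$. By (7) and (14), $Q_i=0$ for $i\notin\mathcal B$. Moreover, if any queue is positive, then $\ell=\kappa_n+O(\varepsilon)$, and so $Z^o=n\kappa+O(\varepsilon)$.

Let $\tilde Z=Z^o$ when $Q\ne0$, and $\tilde Z=n\kappa$ otherwise. Put $\zeta_i^n=(K_i^n/\rho_i-\kappa_n)/\kappa$ on $\mathcal B$, and $\zeta_i^n=0$ elsewhere. Define

$$x_i(t)=T^o(t)-\frac{T_i(t)}{\rho_i}+\kappa(\zeta_i^n-\rho^T\zeta^n)\int_0^t\frac{du}{\tilde Z(u)}.$$

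Then $\rho^Tx=0$. If $i,j\in\mathcal B$ and $Q_i>0$, then

$$(x_i-x_j)'=\frac{Z_j-K_j^n}{\rho_jZ^o}\le0.$$

Hence the diffusion-scaled pair $(Q,x)$ solves the sharing problem exactly, for some input $\psi^n\in\mathcal D$. Since $\kappa\int_0^tdu/\tilde Z=t/n+O(\varepsilon)$, equations (4) and (7) show that

$$\psi^n(t)=n^{-1}(\xi+\lambda Y-\pi\ell)(n^2t)+(b+\theta\lambda)t+O(\delta). \tag{20}$$

We use the following theorem of Götze and Zaitsev [20], which extends a result of Sakhanenko. Centered i.i.d. vectors with a finite $p$th moment can be coupled with i.i.d. Gaussian vectors of the same mean and covariance so that the maximal difference of their first $k$ partial sums has $p$th moment at most $Ck$. A singular covariance is handled by restricting to its range.

Apply this independently to each $S_i$ and $\Phi_i$, and to the centered unit-rate Poisson processes that generate the $E_i$. Take $k$ to be a sufficiently large multiple of $n^2$. Outside an event of probability $Cn^2\varepsilon^{-p}\le Cn^2\delta^p$, these processes stay within $O(\varepsilon)$ of independent Brownian motions $\tilde S_i,\tilde\Phi_i,\tilde E_i$. With overwhelming probability, these Brownian motions change by $O(\varepsilon(1+u/n))$ over every interval of length $u$ in $[0,k]$.

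Let $\Xi$ be one plus $n^{-1}$ times their maximal absolute value on $[0,k]$. Then $\mathbb P(\Xi>y)\le Ce^{-cy^2}$. By (3) and (5), $\xi$, $V$ and $Q$ are $O(n\Xi)$. The identity

$$(I-P^T)(B-\gamma t)=E-\lambda t+\sum_i\Phi_i(D_i)-P^TZ-Q$$

shows that $B-\gamma t$ and $D-\gamma t$ are $O(n\Xi)$ as well.

We may therefore replace the arguments $B_i(t)$, $D_i(t)$ and $\lambda_i^nt$ of the Brownian motions by $\gamma_it$, $\gamma_it$ and $\lambda_it$, at a cost $O(\varepsilon\Xi)$. Making these substitutions in (3) defines a Brownian motion $\xi^*$, with drift $b$ and covariance $\Sigma$, such that

$$n^{-1}\xi(n^2t)+(b+\theta\lambda)t=\xi^*(t)+O(\delta\Xi).$$

Now $\tau^T(b+\theta\lambda)=0$, and one-dimensional reflection is Lipschitz. Hence the scaled processes $Y,V,\ell$ are within $O(\delta\Xi)$ of $Y^*,W^*,\ell^*$. By (20), $\|\psi^n-\psi^*\|\le C\delta\Xi$.

The law of $\psi^*$ does not depend on $n$, and $\mathcal D$ is closed. Letting $n\to\infty$ shows that $\psi^*\in\mathcal D$ almost surely. Proposition 2 and (7) then give $\|\hat X^n-X^*\|\le C\delta\Xi$ outside an event of probability $Cn^2\delta^p$. This proves (a). ∎

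### C. Proof of the lower bound

Label the nodes so that $\lambda_1>0$. Choose $t_1\le t_0$ and $a>0$ such that the following event has probability at least $1-\alpha/2$: $W^*\le w^*/2$ on $[0,t_1]$, and $W^*\ge a$ on some subinterval of length $a$. On this event, $X^*=\rho W^*/m$ on $[0,t_1]$.

Suppose also that $\|\hat X^n-X^*\|<c\delta$, where $c\le1$. Then up to time $n^2t_1$ no node is full, and

$$|X_1/\rho_1-X_2/\rho_2|\le Cc\,\varepsilon. \tag{21}$$

Up to that time, the network agrees with the network that has unlimited pools and receives the same jobs. Furthermore, $Z^o\ge3c_1n$ on a virtual interval of length at least $c_2n$. The constants $c_1,c_2,\dots$ do not depend on $c$.

By Lemma 3 and (17), outside an event of probability $o(1)$, each virtual window of length $h\le1$ contains at most $C(nh+\varepsilon)$ completions. Fix $h\le h_0$ so small that this is at most $c_1n$. Call the window $(kh,(k+1)h]$ *active* if at least $\lceil c_1n\rceil$ jobs present at its start have remaining total requirement greater than $h$.

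On the events above, (21) holds at the end of each of the first $\lfloor c_3n\rfloor$ active windows. It remains to show that this has probability $o(1)$ in the unlimited network.

In virtual time, and while it is nonempty, that network is a branching process. Each job is served at speed one and generates new jobs at rates $\lambda^n$. Condition on the history up to time $kh$, including the routes and requirements of all jobs present. This determines whether the window is active.

If it is, select $\lceil c_1n\rceil$ jobs that outlast it. Let $\Pi$ count their children born in the window that enter node 1, have first requirement greater than $h$, and have no children of their own in the window. By Poisson thinning, $\Pi$ is Poisson with mean in $[c_4n,Cn]$ and is independent of all other families. At the end of the window, $X$ is therefore $\Pi e_1$ plus an independent vector.

Given that vector, (21) confines $\Pi$ to an interval of length $C'c\varepsilon$. This interval misses some integer within $C'c\varepsilon+2$ of the mean. By Stirling's formula, that integer has probability at least

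$$c_5n^{-1/2}e^{-C''c^2\log n}\ge n^{-3/4}$$

if $c$ is small. Successive conditioning bounds the probability in question by $(1-n^{-3/4})^{\lfloor c_3n\rfloor}$, which tends to zero. This proves (b). ∎

## V. Steady-state performance approximations

Individual paths have errors of order $\sqrt{n\log n}$, but these errors almost cancel in the mean.

**Theorem 3 (Steady-state means).** *Assume (14), $\theta>0$ and $\mathcal B=\{1\}$, and let the service times have finite moments of all orders. Put $p_d=\varrho_n^{K_1^n/\rho_1}$. In steady state,*

$$\mathbb EX_i=\frac1{1-\varrho_n}\Big[\rho_i(1-p_d)+1\{i=1\}\,p_d\frac m{\tau_1}\Big]+O(\log^2n).$$

*Consequently, the mean response time equals*

$$\frac{\mathbb ES}{1-\varrho_n}\Big[1-p_d+p_d\frac m{\tau_1}\Big]+O(\log^2n).$$

The main term is the approximation proposed in [1]. For $J=1$ it is that of [3].

*Proof. Step 1: the stationary network.* Construct the network from a two-sided arrival process in which each job carries its route and requirements. The total remaining work $W$ is that of a stationary $M/G/1$ queue.

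If the busy period in progress at time 0 is older than $t$, then the work arriving in $[-u,0]$ is at least $u$ for some $u\ge t$. By the inequalities of Doob and Rosenthal on dyadic blocks, this has probability at most $C_r(n^2/t)^r$, for $t\ge n^2$ and every $r$.

So with overwhelming probability, the network agrees on $[0,n]$ with the one started empty at time $-n^3$. Taking $p$ large, we may assume that (7) holds on $[0,n]$ and that $V(t)=V(0)+O(\varepsilon)$ there. The same tail bound shows that all variables below have second moments bounded by fixed powers of $n$. Exceptional events therefore contribute $o(1)$ to the expectations, and we ignore them.

Let $R_i^{(2)}$ be half the sum of the squared residual requirements in service at node $i$. The function $\frac12((\sigma\wedge\delta^{-1/2}-x)^+)^2$ is admissible. Since all moments are finite, the truncation has no effect with overwhelming probability, and its bias is negligible. As in (17), at virtual grid points,

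$$R_i^{(2)}=\int_0^\infty\nabla_xB_i\ \mathbb E(\sigma_{i1}-x)^+dx+O(\varepsilon).$$

Both sides change by $O(\varepsilon)$ over a cell. For the left side, this follows from $R_i^{(2)}=\frac12\sum_{k\le B_i}\sigma_{ik}^2-\int R_i\,ds$, the bound $R_i=O(n)$, and Bernstein's inequality as in Lemma 1. By (6), $R_i^{(2)}$ is thus a fixed multiple of $\ell$, up to $O(\varepsilon)$.

*Step 2: the workload.* Condition on the queue lengths and the residual requirements in service. Then $W-V$ is a sum of at most $C(n+V)$ independent centered variables with all moments bounded. Truncation and Bernstein's inequality give, with overwhelming probability,

$$|W-V|\le C\varepsilon(1+V/n). \tag{22}$$

By the Pollaczek–Khinchine formula, $W$ is a geometric sum of variables with the equilibrium law of $S$, and $\mathbb EW=m(n/\theta-1)$. Its law is at most $\theta/n$ times a fixed renewal measure. With (22), this gives

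$$\mathbb P(v\le V\le v+\varepsilon)\le C\varepsilon/n,\qquad 0\le v\le2m\kappa_n. \tag{23}$$

Define

$$\Delta^n(v)=\rho\,\big((v/m)\wedge\kappa_n\big)+e_1(v-m\kappa_n)^+/\tau_1.$$

This map is piecewise linear with one kink, and $\mathbb E[W\mid V]=V$. By (22) and (23),

$$|\mathbb E\Delta^n(W)-\mathbb E\Delta^n(V)|\le C\,\mathbb E\big[|W-V|;\ |V-m\kappa_n|\le|W-V|\big]=O(\log n).$$

Peköz and Röllin [21, Theorem 2.1] prove the following for nonnegative $W$ with finite second moment. Its Wasserstein distance from the exponential law with the same mean is at most $2\mathbb E|W^e-W|$, where $W^e$ is any variable with the equilibrium law of $W$. For our geometric sum, Laplace transforms show that $W^e$ can be taken to be $W$ plus an independent variable with the equilibrium law of one summand. The distance is therefore $O(1)$.

Evaluating $\Delta^n$ at an exponential variable, and using $e^{-\theta\kappa_n/n}=p_d+O(1/n)$, gives the main term of the theorem up to $O(1)$. It remains to prove

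$$\mathbb E[X-\Delta^n(V)]=O(\log^2n). \tag{24}$$

*Step 3: cancellation.* Let $C_2$ be a large constant. Choose functions $w_-,w_+$ with values in $[0,1]$ and Lipschitz constant $1/\varepsilon$, supported on $[C_2\varepsilon,m\kappa_n-C_2\varepsilon]$ and $[m\kappa_n+C_2\varepsilon,\infty)$ respectively. Each is to equal one at the points of its support that are at least $\varepsilon$ from the endpoints. Let $\mathcal N$ be the $3C_2\varepsilon$-neighborhood of $\{0,m\kappa_n\}$. By (23), $\mathbb P(V\in\mathcal N)=O(\varepsilon/n)$.

We claim that, for $w\in\{w_-,w_+\}$,

$$\mathbb E[\Upsilon\,w(V)]=O(\log^2n)\quad\text{for }\ \Upsilon=Z_i-\rho_iZ^o\ \text{ and }\ \Upsilon=R_i-\beta_i^eZ_i. \tag{25}$$

In both cases $\Upsilon=O(\varepsilon)$. Associate with these two choices the observables

$$\mathcal Y=\beta_i\big[(I-P^T)^{-1}(Q+P^TZ)\big]_i+R_i\qquad\text{and}\qquad\mathcal Y=R_i^{(2)}-\beta_i^eR_i.$$

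By Step 1 and $\mathcal B=\{1\}$, each has the form $\mathcal Y=y(V)+O(\varepsilon)$, where $y$ has Lipschitz constant $O(1)$.

Put $u(v)=((v/m)\wedge\kappa_n)\,w(v)$. If $u(V(0))>0$, the network stays nonempty on $[0,n]$, and each observable has drift $-\Upsilon/Z^o$ apart from the following terms. For the first observable, (4) leaves a linear function of $\xi$, whose conditional mean increment over $[0,n]$ is $O(1)$ by Wald's identity. For the second, there are jumps $\sigma^2/2-\beta_i^e\sigma$ at service starts, and these have mean zero. Since $u=O(n)$,

$$\mathbb E\big[u(V(0))(\mathcal Y(n)-\mathcal Y(0))\big]=-\mathbb E\int_0^n\Upsilon(t)\frac{u(V(0))}{Z^o(t)}dt+O(n), \tag{26}$$

where the integrand is zero when the network is empty.

Between $V(0)$ and $V(n)$, the Lipschitz constant of $u$ is at most $L_0=C(1+(n/\varepsilon)1\{V(0)\in\mathcal N\})$, and $\mathbb EL_0=O(1)$. Let $\Psi$ be a primitive of $uy'$. Then

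$$u(V(0))(\mathcal Y(n)-\mathcal Y(0))=\Big[\Psi(V)+u(V)\big(\mathcal Y-y(V)\big)\Big]_0^n+O(L_0\varepsilon^2).$$

The bracket has mean zero by stationarity. Hence the expectation of the integral in (26) is $O(\varepsilon^2)$.

On $[0,n]$ we have $Z^o(t)=\ell(0)+O(\varepsilon)$. For large $C_2$, it follows that

$$\frac{u(V(0))}{Z^o(t)}=w(V(t))+O\Big(1\{V(0)\in\mathcal N\}+\frac{\varepsilon\,1\{V(0)\ge\varepsilon\}}{\ell(0)}\Big).$$

Summing (23) over intervals of length $\varepsilon$ shows that the error term has mean $O(\varepsilon\log n/n)$. Therefore $n\,\mathbb E[\Upsilon w(V)]=O(\varepsilon^2\log n)$, which is (25).

*Step 4: conclusion.* By (5), $V-\tau^TQ-mZ^o$ is a fixed linear combination of the variables $\Upsilon$. If $w_-(V)>0$, then (7) forces $Q=0$. If $w_+(V)>0$, then node 1 alone has a queue, so $Z_1=\rho_1\kappa_n$ and

$$Z^o-\kappa_n=-(Z_1-\rho_1Z^o)/\rho_1.$$

In each of these two regions, every coordinate of $X-\Delta^n(V)$ is therefore a fixed linear combination of the variables $\Upsilon$. By (25),

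$$\mathbb E\big[(X-\Delta^n(V))\,w_\pm(V)\big]=O(\log^2n).$$

The remaining weight $1-w_--w_+$ is supported in $\mathcal N$. By (7), it contributes $O(\varepsilon^2/n)=O(\log n)$. This proves (24), and Little's law gives the response time. ∎

## VI. Concluding remarks

With Poisson arrivals, an empty initial state and more than four moments, the diffusion approximation of a two-layered network with at least two nodes has error of exact order $\sqrt{\log n/n}$ in probability. The order does not depend on the routing, the number of bottlenecks, or the regularity of the service times. The restriction $J\ge2$ in the lower bound cannot simply be removed. With one node and exponential service times, $X$ is an $M/M/1$ queue, for which the classical strong approximation gives error $O(\log n/n)$.

We do not claim that the moment conditions are necessary, or that the factor $\log^2n$ in Theorem 3 is optimal. We also leave open the steady-state error when there are several bottlenecks.
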